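# How Many Random Points Is a Subspace Worth? Trading Dimension for Count in High Dimensional Bayesian Optimisation on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

The MS-UCB algorithm of Tran-The et al. (2020) maximises its acquisition function on $n$ random $d$-dimensional slices of the cube $[-1,1]^D$, with no low-dimensional assumption on the objective. When $d=0$, the slices are random points. We ask how many random points one subspace can replace if the aim is to reach the best $\epsilon$ fraction of the cube for an arbitrary objective.

For axis-parallel slices the best possible number is exactly $\epsilon^{-d/D}$, which tends to one as $D$ grows. We construct linear embeddings that stay inside the cube and do exponentially better. With $L=\log(1/\epsilon)$, a single subspace of dimension $O(L\log L)$ meets any given set of volume $\epsilon$ with probability at least $1-1/L$, whatever $D$ is. Dimension $\Omega(L)$ is necessary for every distribution of subspaces, and $\Omega(L\log L)$ for every construction of our type.

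Convexity alone does not allow such a gain: on some convex search spaces the dimension must be $\epsilon^{-\Omega(1)}$. As an application, we obtain a quantile regret bound that involves only the information gain of $d$-dimensional sections.

## 1 Introduction

Bayesian optimisation (BO) in high dimensions often restricts the search to random low-dimensional subspaces. The usual justification is that the objective varies in only a few directions, as in REMBO (Wang et al. 2016) and HeSBO (Nayebi et al. 2019). Even then, box constraints are a difficulty. Clipping distorts the embedding, and a subspace that is not clipped may miss the optimum (Letham et al. 2020).

Tran-The et al. (2020) avoid both the assumption and the clipping. Their slices leave $d$ coordinates free and fix the others at random. With $n$ slices the approximation error is of order $n^{-1/(D-d)}$. The case $d=0$ is a random grid, studied further by Kim et al. (2025), and has error $n^{-1/D}$. For $D=5000$ and $d=10$, the values in the largest experiment of Tran-The et al., these rates are almost identical. *Can any other choice of $d$-dimensional subspaces of the cube be much better than random points, for every objective?*

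The closest earlier comparison is by Cartis et al. (2021). They show that a Gaussian subspace is more likely than a uniform point to meet a small ball around the optimiser, provided that the subspace is anchored close enough to the optimiser.

Results for arbitrary target sets are available under rotational symmetry. Klartag and Regev (2011) show that a random subspace of dimension $D/2$ samples any subset of the sphere of measure $\exp(-cD^{1/3})$ accurately. Neeman (2014) shows that half-spaces are extremal for any family of nonnegatively correlated Gaussian vectors. Applied to nonnegative combinations of the columns of a Gaussian matrix, his theorem implies that dimension $O(\log(1/\epsilon))$ suffices in the Euclidean ball.

These results do not transfer to the cube, where a Gaussian subspace can miss a set of almost full volume (Section 5). We know of no earlier bound for the cube, uniform in $D$, that improves on the dimension $O(1/\epsilon)$ given by the span of independent points.

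Our construction works with the binary digits of the coordinates. Copying different groups of digits from different random strings is a linear operation, and it preserves the uniform distribution exactly. We alternate this operation with independent repetition. Our contributions are:

- Random subspaces of the cube, of dimension $O(L\log L)$, that meet any given set of volume $e^{-L}$ with high probability. More generally, $d$ dimensions save a factor $\exp(\Omega(d/\log d))$ in the number of subspaces, until a constant number suffices (Theorem 1).
- The exact value of axis-parallel slices, and lower bounds for general subspaces. A factor $\log L$ remains open in general, but we prove it necessary for our type of construction (Theorem 2).
- Convex search spaces on which every subspace replaces only polynomially many points (Theorem 3).
- A UCB algorithm whose quantile regret bound is independent of $D$ for isotropic kernels with length-scale proportional to $\sqrt D$ (Theorem 4).

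## 2 Preliminaries

Except in Theorem 3, the search space is $\mathcal X=[-1,1]^D$. We write $\mathrm{vol}$ for the uniform probability measure on the search space. Logarithms are natural unless a base is shown, and $c,C>0$ are absolute constants.

For a continuous objective $f$ and $\epsilon\in(0,1)$, let
$$f_\epsilon=\sup\{u:\mathrm{vol}(f\ge u)\ge\epsilon\},\qquad L=\log(1/\epsilon).$$
The set $\{f\ge f_\epsilon\}$ is compact and has volume at least $\epsilon$. Every compact set $G$ of volume at least $\epsilon$ arises in this way, from $f=-\mathrm{dist}(\cdot,G)$.

**Definition 1 (Worth).** A *random subspace of dimension $d$* is a random compact subset $\mathcal S$ of the search space that lies in an affine flat of dimension at most $d$. Put
$$p(\epsilon)=\inf\{\mathbb P[\mathcal S\cap G\ne\emptyset]:\ G\text{ compact},\ \mathrm{vol}(G)\ge\epsilon\}.$$
The *worth* of $\mathcal S$ is $p(\epsilon)/\epsilon$.

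A uniform point has worth one. With $n$ independent copies of $\mathcal S$, each target is met with probability at least $1-e^{-np(\epsilon)}$. Conversely, suppose that $p(\epsilon)\le\bar p$ for every distribution on some class of subspaces. Then $n$ subspaces from that class, however dependent, have worst-case success probability at most $n\bar p$. This follows by applying the bound to one of them chosen uniformly.

### Bayesian Optimisation

For the regret bound, let $f\sim\mathcal{GP}(0,k)$ have continuous paths, with $k(\mathbf x,\mathbf x)\le1$. Evaluations have independent $\mathcal N(0,\sigma^2)$ noise. With $\mu_t$ and $\sigma_t$ the posterior mean and standard deviation, the acquisition function of Srinivas et al. (2012) is
$$\mathrm{UCB}_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}.$$
Let $\gamma_T^{(d)}$ be the supremum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ over the kernel matrices $\mathbf K$ of at most $T$ points of $\mathcal X$ that lie in a common $d$-dimensional linear subspace.

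## 3 Proposed Method

### Subspace Description

For a finite or countable set $\mathcal I$ of digit positions, let $\nu$ be the uniform product measure on the strings $\{\pm1\}^{\mathcal I}$.

**Definition 2 (Template).** A *template of dimension $d$* consists of a probability distribution $\lambda$ on $\{0,\pm1\}^d$, invariant under $v\mapsto-v$, and a nonempty set $Y\subset\{0,1\}^d$. We require that the supports of $v$ and $y$ share exactly one position whenever $\lambda(v)>0$ and $y\in Y$.

To apply a template to $\mathcal I$, draw independent vectors $v_i\sim\lambda$ for $i\in\mathcal I$. Its *strings* are
$$S=\{(\langle v_i,y\rangle)_{i\in\mathcal I}:\ y\in Y\}\subset\{\pm1\}^{\mathcal I}.$$

We build templates by three rules, each of which respects Definition 2.

- **Point.** Take $d=1$, $v$ a uniform sign and $Y=\{1\}$. Then $S$ is one uniform string.
- **$q$-fold union.** The new $v$ is a concatenation of $q$ independent draws from $\lambda$. The new $y$ has one block in $Y$ and all other blocks zero. The dimension is $qd$, and the new $S$ is a union of $q$ independent copies of the old one.
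- **$m$-fold crossover.** The new $v$ has a draw from $\lambda$ in one of $m$ blocks, chosen uniformly, and zeros elsewhere. The new $Y$ is $Y^m$, and the dimension is $md$. This splits $\mathcal I$ at random into $m$ groups and applies the old template independently to each group. The new $S$ is the product of the $m$ resulting sets.

**Definition 3 (Crossover Subspace).** Apply a template to $\mathcal I=\{1,\dots,D\}\times\{1,2,\dots\}$. Let $\mathbf A\in\mathbb R^{D\times d}$ have $i$th row $\sum_{j\ge1}2^{-j}v_{(i,j)}$. The *crossover subspace* is
$$\mathcal S=\{\mathbf Ay:\ y\in\mathrm{conv}(Y)\}.$$
The points of $\mathbf AY$ are its *candidates*.

**Lemma 1.** *We have $\mathcal S\subset\mathcal X$, and each candidate is uniformly distributed on $\mathcal X$.*

*Proof.* The map $\phi(\omega)_i=\sum_j2^{-j}\omega_{(i,j)}$ sends strings into $\mathcal X$ and carries $\nu$ to $\mathrm{vol}$. For $y\in Y$, the point $\mathbf Ay$ is the image under $\phi$ of the string indexed by $y$. That string is uniform because the vectors $v_{(i,j)}$ are independent and symmetric. Finally, $\mathcal X$ is convex. ∎

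Keeping only the first $j$ digits in $\mathbf A$ moves each coordinate of each point of $\mathcal S$ by at most $2^{-j}$.

The ingredients have precedents. HeSBO hashes whole coordinates into groups, and crossover comes from genetic algorithms. Repairing collisions inside each group resembles the hashing scheme of Fredman et al. (1984). Alternating products with unions resembles the amplification of Valiant (1984).

### The Proposed Algorithm

We keep the acquisition step of MS-UCB and change the subspaces.

> **Algorithm 1: CS-UCB**
>
> **Input:** a dimension $d\ge2$, a number of subspaces $n$, and $\delta\in(0,1)$.
>
> 1. Draw independent crossover subspaces $\mathcal S_1,\dots,\mathcal S_n$ from the template of Theorem 1(ii).
> 2. For $t=1,2,\dots$:
>    - Set $\beta_t=2\log\big(n2^{d+1}\pi^2t^2/(3\delta)\big)$.
>    - Choose $\mathbf x_t$ maximising $\mathrm{UCB}_t$ on $\mathcal S_1\cup\dots\cup\mathcal S_n$.
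>    - Evaluate $f$ at $\mathbf x_t$ and update the posterior.

## 4 Convergence Analysis

Following the quantile regret of Chaudhuri et al. (2009), we measure performance by
$$R_T(\epsilon)=\sum_{t=1}^T\big(f_\epsilon-f(\mathbf x_t)\big)_+.$$
Once some candidate has value at least $f_\epsilon$, the standard UCB argument applies. The main task is to show that such a candidate exists.

For $a,b>0$, call a template *$(a,b)$-good* if
$$\mathbb P[S\cap E=\emptyset]\le e^{-b}$$
for every $\mathcal I$ and every measurable set $E$ of strings with $\nu(E)\ge e^{-a}$. Let $\Delta(a,b)$ be the least dimension of an $(a,b)$-good template. It is nondecreasing in both arguments. Unions give
$$\Delta(a,b)\le\lceil be^a\rceil,\qquad \Delta(a,qb)\le q\,\Delta(a,b)\quad(q=1,2,\dots).\tag{1}$$

The first lemma limits how much a random set of digits reveals about a target. It is a case of hypercontractivity for the erasure channel (see Nair and Wang 2016), and we include a proof.

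**Lemma 2 (Revealing random digits).** *Let $\nu(E)\ge e^{-a}$ and $g=\mathbf 1_E/\nu(E)$. Let $J$ contain each position independently with probability $\rho$, and let $g_J$ be the conditional expectation of $g$ given the digits in $J$. For $s\in(0,1]$, averaging over both $J$ and the string,*
$$\mathbb E\,g_J^{1+s}\le e^{s(1+s)\rho a}.$$

The next lemma shows that a crossover divides the difficulty $a$ almost equally among its groups. It uses a fractional moment argument of the kind used for multiplicative cascades (Kahane and Peyrière 1976).

**Lemma 3 (Crossover of points).** *For $s\in(0,1]$, the $m$-fold crossover of a union of $N$ points misses a set of measure at least $e^{-a}$ with probability at most*
$$\frac ms\left(\frac{e^{(1+s)a/m}}{N}\right)^s.$$

Taking $s=1$, $m=\lceil a\rceil$ and $N=15m$ already gives $\Delta(a,\log2)\le15\lceil a\rceil^2$. To improve this, we replace the $N$ points in each group by a smaller template.

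**Lemma 4 (Recursion).** *Let $m\ge1$ be an integer, $s\in(0,1]$ and $b'=b+\log(2m/s)$. Then*
$$\Delta(a,b)\le m\,\Delta\!\left(\frac{(1+s)a}{m}+\frac{3b'}{s},\ b'\right).$$

With small $s$, the losses in this recursion have a bounded product.

**Lemma 5 (Solving the recursion).** *For $L\ge3$, we have $\Delta(L,\log L)\le CL\log L$.*

These lemmas give the main result. The remaining proofs are in the Supplementary Material.

**Theorem 1.** *There are templates with the following properties, valid for every $D$ and every Borel set $G\subset[-1,1]^D$.*

*(i) For each $L\ge3$, a template of dimension at most $CL\log L$ satisfies*
$$\mathbb P[\mathbf AY\cap G\neq\emptyset]\ge1-1/L\qquad\text{whenever }\mathrm{vol}(G)\ge e^{-L}.$$

*(ii) For each $d\ge2$, a template of dimension at most $d$ satisfies*
$$\mathbb P[\mathbf AY\cap G\ne\emptyset]\ge\tfrac16\min\{1,\ e^{cd/\log d}\,\mathrm{vol}(G)\}.$$

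The next theorem gives the corresponding limits.

**Theorem 2 (Limits on the cube).** *Let $1\le d<D$.*

*(i) The largest value of $p(\epsilon)$ among random axis-parallel $d$-dimensional slices is $\epsilon^{1-d/D}$. For the slices of MS-UCB, whose free coordinates are fixed, $p(\epsilon)=\epsilon$.*

*(ii) Let $j\le D$ be a positive integer with $2^{-j}>\epsilon$. Every random subspace of dimension $d$ has*
$$p(\epsilon)\le2^{-j}\sum_{i=0}^d\binom ji\le2^d(3/4)^j.$$

*(iii) For every integer $t\ge3$, we have $\Delta(2t\log2,\log2)\ge t\log_2(t/3)-2$. Hence $\Delta(L,\log2)=\Theta(L\log L)$.*

The cube and the ball both admit subspaces of very large worth, so one might expect this of every convex search space. That is false.

**Theorem 3 (Convexity is not enough).** *Let $d\ge1$ and $\epsilon\in(0,1/2)$. For all sufficiently large $D$, there is a symmetric convex body $K\subset\mathbb R^D$, lying between the Euclidean balls of radii $1/2$ and $2$, on which every random subspace of dimension $d$ has*
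$$p(\epsilon)\le C(d+L)^{24}\,\epsilon.$$

Thus a dimension that achieves $p(\epsilon)\ge1/2$ on all convex bodies must be at least $c\epsilon^{-1/24}-L$. We have not optimised the exponent.

Finally, we return to the algorithm.

**Theorem 4 (Quantile regret).** *Suppose that*
$$n\ge6\log(2/\delta)\max\{1,\ \epsilon^{-1}e^{-cd/\log d}\},$$
*with $c$ as in Theorem 1. With probability at least $1-\delta$, CS-UCB satisfies, for all $T$,*
$$R_T(\epsilon)\le\sqrt{C_1\,n\,T\beta_T\,\gamma_T^{(d)}},\qquad C_1=\frac8{\log(1+\sigma^{-2})}.$$
*In particular, one may take $d=O(L\log L)$ for $L\ge3$, together with $n=\lceil6\log(2/\delta)\rceil$.*

## 5 Discussion

**On Dimension $d$ and the Number of Subspaces.** By Theorem 1, $n$ crossover subspaces reach
$$L=\log n+cd/\log d$$
with constant probability, for every $D$. By Theorem 2(ii), no $n$ subspaces can guarantee more than $L=O(\log n+d)$ for every $D$.

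Axis-parallel slices guarantee at most $L=\frac{D}{D-d}(\log n+O(1))$. For $D=5000$, $d=10$ and $\epsilon=10^{-6}$, their worth is below $1.03$. They become useful only when $L$ is comparable to $D/d$ or larger. Indeed, a neighbourhood of the optimiser of radius $\eta$ has volume of order $\eta^D$. Theorem 2(i) then gives $n$ of order $\eta^{-(D-d)}$, which is the rate of Tran-The et al.

**On Other Embeddings.** The images of all HeSBO matrices form a finite union of proper subspaces, so HeSBO has $p(\epsilon)=0$. For a Gaussian matrix $\mathbf G$ with $d$ fixed and $D\to\infty$, we have $\|\mathbf G\theta\|_2^2/D\to1$ and $\|\mathbf G\theta\|_\infty\to\infty$, uniformly over unit vectors $\theta$. With or without clipping, its range therefore misses
$$\{\mathbf x\in(-1,1)^D:\ \|\mathbf x\|_2^2\ge D/4\}$$
with probability tending to one. The volume of this set tends to one.

**On the Computation Complexity.** We do not claim that an arbitrary acquisition function is cheaper to maximise on a crossover subspace than on $1/\epsilon$ random points. The benefit is a low-dimensional linear parametrisation, which preserves properties such as concavity of the objective and isotropy of the kernel.

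For example, suppose that $k(\mathbf x,\mathbf x')$ is a fixed function of $\|\mathbf x-\mathbf x'\|/\sqrt D$. Then $\gamma_T^{(d)}$ is at most the information gain on the $d$-dimensional unit ball, so Theorem 4 gives a bound independent of $D$.

For the squared exponential kernel this can be made explicit. With $u=\mathbf x/\sqrt D$, write
$$k=e^{-(|u|^2+|u'|^2)/2}\sum_{i\ge0}\frac{\langle u,u'\rangle^i}{i!}.$$
On a $d$-dimensional subspace, the terms with $i\le j$ have total rank at most $(d+1)^j$. The other terms contribute at most $1/(j+1)!$ on the diagonal. Splitting the determinant as in Vakili et al. (2021) gives
$$2\gamma_T^{(d)}\le(d+1)^j\log(1+T/\sigma^2)+\frac{T}{\sigma^2(j+1)!}.$$
Take $d$ of order $L\log L$, $j=\lceil\log d\rceil$ and $T=(d+1)^{j+2}$, with $\sigma$ and $\delta$ fixed. Then the bound on $R_T(\epsilon)/T$ tends to zero as $L\to\infty$, uniformly in $D$. This uses $\exp(O(\log^2L))$ evaluations, whereas random search needs about $e^L$ to enter the best $\epsilon$ fraction.

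## 6 Conclusion

Subspaces of the cube can be far more valuable than random points even when the objective has no structure, but in high dimensions axis-parallel slices are not. The dimension needed to meet an arbitrary set of volume $e^{-L}$, uniformly in $D$, lies between $cL$ and $CL\log L$. Removing the logarithm would require going beyond the candidates of a template. Our constants are not tuned and we report no experiments, so the practical value of crossover subspaces at small $d$ is untested.

## References

- Cartis, C.; Massart, E.; Otemissov, A. 2021. Global optimization using random embeddings. arXiv:2107.12102.
- Chaudhuri, K.; Freund, Y.; Hsu, D. 2009. A parameter-free hedging algorithm. *NIPS*.
- Crisanti, A.; Sommers, H.-J. 1992. The spherical p-spin interaction spin glass model: the statics. *Z. Phys. B* 87.
- Fredman, M.; Komlós, J.; Szemerédi, E. 1984. Storing a sparse table with O(1) worst case access time. *J. ACM* 31.
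- Kahane, J.-P.; Peyrière, J. 1976. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.
- Kim, H.; Liu, C.; Chen, Y. 2025. Bayesian optimization with inexact acquisition: is random grid search sufficient? arXiv:2506.11831.
- Klartag, B.; Regev, O. 2011. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*. arXiv:1009.3640.
- Letham, B.; Calandra, R.; Rai, A.; Bakshy, E. 2020. Re-examining linear embeddings for high-dimensional Bayesian optimization. arXiv:2001.11659.
- Loomis, L.; Whitney, H. 1949. An inequality related to the isoperimetric inequality. *Bull. AMS* 55.
- Nair, C.; Wang, Y. N. 2016. Evaluating hypercontractivity parameters using information measures. *ISIT*.
- Nayebi, A.; Munteanu, A.; Poloczek, M. 2019. A framework for Bayesian optimization in embedded subspaces. *ICML*.
- Neeman, J. 2014. A multidimensional version of noise stability. arXiv:1307.8082.
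- Pudlák, P.; Rödl, V. 2004. Pseudorandom sets and explicit constructions of Ramsey graphs. *Quaderni di Matematica* 13.
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2012. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory* 58.
- Tran-The, H.; Gupta, S.; Rana, S.; Venkatesh, S. 2020. Trading convergence rate with computational budget in high dimensional Bayesian optimization. *AAAI*. arXiv:1911.11950.
- Vakili, S.; Khezeli, K.; Picheny, V. 2021. On information gain and regret bounds in Gaussian process bandits. arXiv:2009.06966.
- Valiant, L. 1984. Short monotone formulae for the majority function. *J. Algorithms* 5.
- Wang, Z.; Hutter, F.; Zoghi, M.; Matheson, D.; de Freitas, N. 2016. Bayesian optimization in a billion dimensions via random embeddings. arXiv:1301.1942.

# Supplementary Material

## Proof for Lemma 2

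Put $\alpha=1+s$ and $r=1+\rho s$, so that $1\le r\le\alpha\le2$. We show that every bounded $g\ge0$ satisfies
$$\mathbb E\,g_J^\alpha\le\|g\|_r^\alpha.\tag{2}$$

For one digit, normalise to $g(\omega)=1+u\omega$ with $|u|\le1$. Write
$$M_\alpha=\mathbb E g^\alpha=1+\sum_{j\ge1}\binom{\alpha}{2j}u^{2j},\qquad\binom\alpha{2j}=\frac{\alpha(\alpha-1)}{(2j)!}\prod_{i=2}^{2j-1}(i-\alpha),$$
and define $M_r$ in the same way. Since $\rho(\alpha-1)=r-1$ and $0\le i-\alpha\le i-r$, we have $\rho\binom\alpha{2j}\le\frac\alpha r\binom r{2j}$. Bernoulli's inequality now gives
$$\mathbb E g_J^\alpha=1+\rho(M_\alpha-1)\le1+\frac\alpha r(M_r-1)\le M_r^{\alpha/r}.$$

Thus $g\mapsto g_J$ is a positive contraction from $L^r(\{\pm1\})$ to $L^\alpha(\{\pm1,*\})$, where $*$ denotes an unrevealed digit. Since $r\le\alpha$, Minkowski's integral inequality shows that its tensor powers are also contractions. This proves (2) for finite $\mathcal I$. For countable $\mathcal I$, approximate $g$ by its conditional expectations on finitely many digits and use martingale convergence.

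For $g=\mathbf 1_E/\nu(E)$, the right side of (2) is $\nu(E)^{-\alpha(r-1)/r}\le e^{(1+s)s\rho a}$. ∎

## Proof for Lemma 3

The template draws a uniform map $h:\mathcal I\to[m]$ and independent uniform strings $\omega^1,\dots,\omega^N$. Its strings are indexed by $\mathbf j\in[N]^m$, and the string $\omega^{\mathbf j}$ copies digit $i$ from $\omega^{j_{h(i)}}$.

Let $E$ be the target, let $g=\mathbf 1_E/\nu(E)$, and put
$$X=N^{-m}\sum_{\mathbf j}g(\omega^{\mathbf j}).$$
Then $\mathbb EX=1$, and $E$ is met exactly when $X>0$. Given $h$, the $N$ pieces within each group can be permuted separately without changing their joint law or $X$. Hence
$$\mathbb EX^{1+s}=\mathbb E[g(\omega^1)X^s].$$

Group the indices $\mathbf j$ according to the set $B=\{l:j_l=1\}$. At most a fraction $N^{-|B|}$ of them have a given $B$. For these, the digits outside $h^{-1}(B)$ are uniform and independent of $\omega^1$, given $h$. Therefore
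$$\mathbb E[X\mid h,\omega^1]\le\sum_{B\subset[m]}N^{-|B|}g_{h^{-1}(B)}(\omega^1).$$

The function $x^s$ is concave and subadditive. Also $\mathbb E[g\,g_J^s]=\mathbb E g_J^{1+s}$ for each fixed $J$. It follows that
$$\mathbb EX^{1+s}\le\sum_BN^{-s|B|}\,\mathbb E\,g_{h^{-1}(B)}^{1+s}.$$
The set $h^{-1}(B)$ contains each position independently with probability $|B|/m$. With $\theta=(e^{(1+s)a/m}/N)^s$, Lemma 2 gives
$$\mathbb EX^{1+s}\le\sum_B\theta^{|B|}=(1+\theta)^m.$$
By Hölder's inequality,
$$\mathbb P[X>0]\ge(\mathbb EX^{1+s})^{-1/s}\ge e^{-m\theta/s}\ge1-m\theta/s.\qquad∎$$

## Proof for Lemma 4

Let $\eta=e^{-b'}=se^{-b}/(2m)$ and
$$N=\left\lceil\exp\!\left(\frac{(1+s)a}m+\frac{b'}s\right)\right\rceil.$$
Since $b'\ge\log2$ and $s\le1$,
$$\log(N/\eta)\le\frac{(1+s)a}m+\frac{b'}s+\log2+b'\le\frac{(1+s)a}m+\frac{3b'}s=:a'.$$

Take an $(a',b')$-good template of least dimension. On any set of positions, let $S$ be its set of strings and let $S^0$ consist of $N$ independent uniform strings. For every measurable $E'$,
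$$\mathbb P[S\cap E'\ne\emptyset]\ge\mathbb P[S^0\cap E'\ne\emptyset]-\eta.\tag{3}$$
Indeed, if $\nu(E')\ge\eta/N$, the left side is at least $1-\eta$. Otherwise the right side is negative by a union bound.

Now let $\nu(E)\ge e^{-a}$. By Lemma 3, the crossover with $N$ points in each group misses $E$ with probability at most $(m/s)e^{-b'}=e^{-b}/2$.

Condition on the partition into groups, and replace $S^0$ by $S$ in one group at a time. Given the sets in all other groups, the product meets $E$ exactly when the set in the current group meets a certain finite union $E'$ of sections of $E$. By (3), each replacement lowers the success probability by at most $\eta$.

After $m$ replacements we have the $m$-fold crossover of the chosen template. Its failure probability is at most $e^{-b}/2+m\eta\le e^{-b}$. ∎

## Proof for Lemma 5

We first show that $F(x)=\Delta(x^3,x)/x^4$ is bounded on $[1,\infty)$. For $x$ at least a large constant $x_0$, set
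$$s=\frac1x,\quad m=\left\lceil\frac{(1+s)x^6}{x^3-3x^2}\right\rceil,\quad b=x-\log\frac{2m}s>0,\quad q=\left\lceil\frac{x^2}b\right\rceil.$$
In Lemma 4 with $a=x^6$, we have $b'=x$ and $(1+s)a/m+3b'/s\le x^3$. Together with (1), this gives
$$\Delta(x^6,x^2)\le q\,\Delta(x^6,b)\le qm\,\Delta(x^3,x).$$
Here $m=x^3(1+O(1/x))$ and $q=x(1+O(\log x/x))$. Hence
$$F(x^2)\le\left(1+\frac{C\log x}x\right)F(x).$$

By (1), $F$ is bounded on $[1,x_0^2]$. Every larger argument is obtained by repeatedly squaring some $x\in[x_0,x_0^2)$. The sums $\sum_{j\ge0}\log(x^{2^j})/x^{2^j}$ are bounded uniformly over these $x$, so $F$ is bounded.

Using (1) again, for $z\ge1$,
$$\Delta(z,z)\le\lceil z^{2/3}\rceil\,\Delta(z,z^{1/3})\le Cz^2.\tag{4}$$

Finally, apply Lemma 4 with $a=L$, $b=\log L$, $s=1$ and $m=\lceil L/\log L\rceil\le2L/\log L$. For $L\ge3$, we have $b'\le4\log L$ and $2L/m+3b'\le14\log L$. By (4),
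$$\Delta(L,\log L)\le m\,\Delta(14\log L,14\log L)=O(L\log L).\qquad∎$$

## Proof for Theorem 1

Let $E=\phi^{-1}(G)$, with $\phi$ as in Lemma 1. Then $\nu(E)=\mathrm{vol}(G)$, and $\mathbf AY$ meets $G$ exactly when $S$ meets $E$. Part (i) follows from Lemma 5.

For (ii), there is an $(a,\log2)$-good template of dimension at most $d$ with $a\ge\max\{\log2,\ cd/\log d\}$. For large $d$ this follows from Lemma 5. For the remaining values, use the point template with $a=\log2$ and decrease $c$.

If $\nu(E)\ge e^{-a}$, the success probability is at least $1/2$. Suppose that $0<\nu(E)<e^{-a}$, and let
$$M=\lceil2e^{-a}/\nu(E)\rceil\le3e^{-a}/\nu(E).$$
Translate $E$ by digitwise multiplication with $M$ independent uniform strings. The union of the translates has expected measure
$$1-(1-\nu(E))^M\ge1-\exp(-2e^{-a})\ge e^{-a},$$
where we used $e^{-a}\le1/2$. Fix translates whose union has measure at least $e^{-a}$. Then $S$ meets this union with probability at least $1/2$.

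Since $\lambda$ is symmetric, the law of $S$ is invariant under translations. A union bound gives
$$\mathbb P[S\cap E\ne\emptyset]\ge\frac1{2M}\ge\frac{e^a\nu(E)}6.\qquad∎$$

## Proof for Theorem 2

**(i)** Identify the endpoints of $[-1,1]$ to form a circle. Let $G$ be a product of $D$ independent, uniformly rotated closed arcs of relative length $\epsilon^{1/D}$. It has volume $\epsilon$. A fixed slice meets $G$ exactly when its $D-d$ fixed coordinates lie in their arcs, which has probability $\epsilon^{1-d/D}$. Averaging gives $p(\epsilon)\le\epsilon^{1-d/D}$ for every distribution of slices.

For equality, choose the set $J$ of $D-d$ fixed coordinates uniformly, and choose their values uniformly. The probability of meeting $G$ is the average over $J$ of the normalised volumes of the projections $G_J$. The inequality of Loomis and Whitney (1949) states that the geometric mean of these volumes is at least $\mathrm{vol}(G)^{(D-d)/D}$. Their arithmetic mean is no smaller.

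For MS-UCB, $J$ is fixed and the probability is $\mathrm{vol}(G_J)\ge\mathrm{vol}(G)$. Equality holds for $G=\{x_i\ge1-2\epsilon\}$ with $i\in J$.

**(ii)** The signs of the first $j$ coordinates define $2^j$ orthants. We take the inequalities to be strict. Each orthant contains a compact subset of the cube of volume at least $\epsilon$.

An arrangement of $j$ hyperplanes cuts a $d$-dimensional flat into at most $\sum_{i\le d}\binom ji$ open regions, so the flat meets at most this many orthants. Averaging over the orthants proves the first inequality. The second follows from
$$\sum_{i\le d}\binom ji\le2^d\sum_i\binom ji2^{-i}=2^d(3/2)^j.$$

**(iii)** Consider any template of dimension $d$. Take $\mathcal I=[2t]$, and let $E$ consist of the all-plus string, so that $\nu(E)=2^{-2t}$. For $U\subset[d]$, put
$$Z(U)=\{v:\ v\text{ has no negative entry in }U\}.$$
Let $U^*$ be the set of positions at which none of $v_1,\dots,v_t$ is negative. These $t$ vectors all belong to $Z(U^*)$. A union bound over the possible values of $U^*$ gives
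$$\mathbb P[\lambda(Z(U^*))\le3/t]\le2^d(3/t)^t.$$

Suppose that $y\in Y$ produces the all-plus string. Its support meets that of each $v_i$ exactly once, so its support lies in $U^*$. Consequently $-v_i\notin Z(U^*)$ for every $t<i\le2t$, since otherwise $\langle v_i,y\rangle\le0$.

These last $t$ vectors are symmetric and independent of $U^*$. When $\lambda(Z(U^*))>3/t$, the conditional probability of this event is at most $(1-3/t)^t\le e^{-3}$. Thus
$$\mathbb P[S\cap E\ne\emptyset]\le2^d(3/t)^t+e^{-3}.$$
A success probability of at least $1/2$ forces $2^d\ge\frac14(t/3)^t$. Lemma 5 supplies the matching upper bound. ∎

## Proof for Theorem 3

We perturb the ball by a spherical spin glass Hamiltonian (Crisanti and Sommers 1992). Almost all the volume then lies in a set of directions that meets every low-dimensional subspace in few small clusters. This is a continuous analogue of the subspace-evasive sets of Pudlák and Rödl (2004).

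Put $d'=d+1$. Let $\ell$ be the least even integer that is at least $\max\{\ell_0,(2d'+4L)^3\}$, where $\ell_0$ is a large absolute constant. Set
$$\kappa=\ell^{-3},\qquad\rho=\ell^{-1/3},\qquad\tau=\ell^{-6},\qquad N=\ell^8.$$
These parameters remain fixed, and $o(1)$ refers to $D\to\infty$.

With independent standard Gaussian coefficients, define for unit vectors $u$
$$H(u)=D^{-1/2}\sum g_{i_1\dots i_\ell}u_{i_1}\cdots u_{i_\ell}.$$
This is an even function with covariance $\langle u,v\rangle^\ell/D$. Let
$$K=\{tu:\ |u|=1,\ 0\le t\le e^{\kappa H(u)}\},\qquad W=\{u:\ |u|=1,\ H(u)\ge\kappa/2\}.$$

**Step 1: $K$ is convex.** We have $\mathbb E(H(u)-H(v))^2\le\ell|u-v|^2/D$. Sudakov–Fernique comparison with a linear Gaussian process gives $\mathbb E\max H\le\sqrt\ell$. By Gaussian concentration and symmetry of the law of $H$,
$$\max|H|\le2\sqrt\ell$$
with probability $1-o(1)$. On this event $K$ lies between the balls of radii $1/2$ and $2$.

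Along a unit-speed great circle, $H$ is a trigonometric polynomial of degree at most $\ell$. Bernstein's inequality gives
$$|H'|\le2\ell^{3/2},\qquad|H''|\le2\ell^{5/2}.\tag{5}$$
The reciprocal radius $w=e^{-\kappa H}$ therefore satisfies $w+w''\ge w(1-\kappa|H''|)>0$. This is the criterion for a closed polar curve to bound a convex region. Every plane section of $K$ through the origin is thus convex, and so is $K$.

**Step 2: the volume lies in the directions $W$.** Let $du$ be the uniform probability measure on the sphere. The direction of a uniform point of $K$ has law
$$\pi(du)=Z^{-1}e^{D\kappa H(u)}du,\qquad Z=\int e^{D\kappa H(u)}du,\qquad\mathbb EZ=e^{D\kappa^2/2}.$$

Let $Q$ be the inner product of two independent uniform unit vectors. The even moments of $\sqrt D\,Q$ are at most those of a standard Gaussian. Since $Q^\ell\le Q^2$,
$$\mathbb Ee^{2D\kappa^2Q^\ell}\le(1-4\kappa^2)^{-1/2}\le2.\tag{6}$$
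Hence $\mathbb EZ^2=(\mathbb EZ)^2\,\mathbb Ee^{D\kappa^2Q^\ell}\le2(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/8$.

Exponential tilting gives
$$\mathbb E\int_{W^c}e^{D\kappa H}du=\mathbb EZ\cdot\mathbb P[\mathcal N(\kappa,1/D)<\kappa/2]=o(\mathbb EZ).$$
By Cauchy–Schwarz, (6) and $\mathbb EQ^2=1/D$,
$$\mathbb E\iint_{|\langle u,v\rangle|>D^{-1/4}}e^{D\kappa(H(u)+H(v))}\,du\,dv\le(\mathbb EZ)^2\sqrt{2D^{-1/2}}.$$
Markov's inequality now shows that, with probability at least $1/8-o(1)$,
$$\pi(W)=1-o(1),\qquad\pi^{\otimes2}\big(|\langle u,v\rangle|>D^{-1/4}\big)=o(1).\tag{7}$$

**Step 3: each subspace meets $W$ in few clusters.** Call unit vectors $u,v$ *$\rho$-separated* if both $|u-v|$ and $|u+v|$ are at least $\rho$. We claim that, with probability $1-o(1)$, no linear subspace of dimension at most $d'$ contains $N$ pairwise $\rho$-separated points of $W$.

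Fix a $\tau$-net of the sphere with at most $(3/\tau)^D$ points. For the span of each $d'$-tuple of net points, fix a $\tau$-net of its unit sphere with at most $(3/\tau)^{d'}$ points. Call an $N$-tuple drawn from one of these smaller nets a *net tuple*. There are at most $(3/\tau)^{d'(D+N)}$ net tuples.

Given a subspace of dimension at most $d'$, approximate an orthonormal basis of it by net points. Each of its unit vectors is within $\sqrt{d'}\tau$ of the resulting span, and hence within $3\sqrt{d'}\tau\le3\ell^{-11/2}$ of the corresponding smaller net.

By (5), a displacement of this size changes $H$ by at most $10\ell^{-4}\le\kappa/4$. On the event of Step 1, a violation of the claim therefore produces a pairwise $(\rho/2)$-separated net tuple with
$$\sum_{i=1}^NH(u_i)\ge N\kappa/4.\tag{8}$$

For a fixed such tuple, $|\langle u_i,u_j\rangle|\le1-\rho^2/8$ when $i\ne j$. The variance of the sum is at most
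$$\frac{N+N^2e^{-\ell\rho^2/8}}D\le\frac{2N}D.$$
So (8) has probability at most $e^{-DN\kappa^2/64}=e^{-D\ell^2/64}$. Since $d'\log(3/\tau)\le\ell\log(3\ell^6)<\ell^2/64$, a union bound proves the claim.

For each large $D$, fix a realisation of $H$ satisfying the conclusions of Steps 1–3.

**Step 4: a hard target.** Let $\bar\Phi$ be the standard Gaussian tail, and choose $r$ with $\bar\Phi(r)=\epsilon$. Then $0<r\le\sqrt{2L}$. For $\xi\sim\mathcal N(0,\mathbf I_D)$, define the compact set
$$G_\xi=\{tu\in K:\ t\ge1/4,\ u\in W,\ |\langle\xi,u\rangle|\ge r\}.$$

The random variable $\pi\{u:|\langle\xi,u\rangle|\ge r\}$ has mean $2\epsilon$. By the second part of (7), its second moment is $4\epsilon^2+o(1)$. The conditions $u\in W$ and $t\ge1/4$ remove volume $o(1)$. For large $D$, it follows that
$$\mathbb P_\xi[\mathrm{vol}(G_\xi)\ge\epsilon]\ge1/2.\tag{9}$$

Fix a flat of dimension at most $d$. Let $V$ be its linear span and $P_V$ the orthogonal projection onto $V$. By Step 3, a maximal $\rho$-separated subset $\{u_i\}$ of $W\cap V$ has fewer than $N$ points. Every point of $W\cap V$ is within $\rho$ of some $\pm u_i$. If the flat meets $G_\xi$, then for some $i$,
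$$|\langle\xi,u_i\rangle|\ge r-\rho|P_V\xi|.$$

Put $R=\sqrt{d'}+\sqrt{2L}$. Gaussian concentration gives $\mathbb P[|P_V\xi|>R]\le\epsilon$. The Gaussian hazard rate is at most $r+1$ on $(-\infty,r]$, and
$$\rho R(r+1)\le\rho R^2\le\rho(2d'+4L)\le1.$$
Hence $\bar\Phi(r-\rho R)\le e\epsilon$. The flat therefore meets $G_\xi$ with probability at most $(2eN+1)\epsilon\le7N\epsilon$.

This bound holds for every flat, so it also holds for any random subspace independent of $\xi$. By (9) and Fubini's theorem, some $G_\xi$ has volume at least $\epsilon$ and is met with probability at most $14N\epsilon$. Finally, $N=\ell^8=O((d+L)^{24})$. ∎

## Proof for Theorem 4

The subspaces are independent of $f$. Condition on $f$ and apply Theorem 1(ii) to $\{f\ge f_\epsilon\}$. By the assumption on $n$, with probability at least $1-\delta/2$ some candidate $\mathbf x^\circ$ satisfies $f(\mathbf x^\circ)\ge f_\epsilon$.

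Which candidate this is depends on $f$, so we need confidence bounds at all of them. At time $t$, the candidates together with $\mathbf x_t$ number at most $n2^{d+1}$. They are determined by the subspaces and the past observations. Conditionally on this information, each violates
$$|f(\mathbf x)-\mu_{t-1}(\mathbf x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf x)$$
with probability at most $e^{-\beta_t/2}$. The total failure probability is at most $\sum_t3\delta/(\pi^2t^2)=\delta/2$.

When neither failure occurs,
$$f_\epsilon\le\mathrm{UCB}_t(\mathbf x^\circ)\le\mathrm{UCB}_t(\mathbf x_t)\le f(\mathbf x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf x_t).$$

Let $\mathbf K_T$ be the kernel matrix of the queries. Srinivas et al. (2012, Lemma 5.3 and the proof of Lemma 5.4) show that every query sequence satisfies
$$4\sum_{t\le T}\sigma_{t-1}^2(\mathbf x_t)\le\frac{C_1}2\log\det(\mathbf I+\sigma^{-2}\mathbf K_T).$$
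Assign each query to one subspace containing it. By Fischer's inequality, the determinant is at most the product of the determinants of the resulting diagonal blocks. The right side is therefore at most $C_1n\gamma_T^{(d)}$. Since $\beta_t\le\beta_T$, Cauchy–Schwarz gives the stated bound. ∎
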